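# Stability of nonhomogeneous matrix-valued Markovian chains with vanishing transition probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\boldsymbol\xi=\{\xi_n\}_{n\ge0}$ be a nonhomogeneous Markovian chain with constant transition sign matrix, whose $K$ states carry real $d\times d$ matrices. Suppose that it is periodically stable, that is, the product along every closed path has spectral radius less than $1$. We ask how fast the positive transition probabilities may tend to zero if $\xi_0\cdots\xi_n$ is still to converge to $0$ almost surely. We show that a lower bound of order $n^{-\alpha}$ suffices, where $\alpha>0$ depends only on $K$ and $d$, and not on the matrix entries. For invertible matrices of size $d\ge2$ and irreducible sign matrices of mixing time at most $M$, the best exponent valid for all such chains lies between $1/(6Md)$ and $10/(Md)$. We also determine the nonincreasing lower bounds that work for all $K$ and $d$ at once. In particular, almost sure exponential stability can fail for two $2\times2$ matrices, contrary to a statement in a 2014 preprint of Dai, Huang and Huang.

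## 1. Introduction

Let $\boldsymbol S=(S_1,\dots,S_K)$ be real $d\times d$ matrices, and let $(i_n)_{n\ge0}$ be a Markovian chain on $\{1,\dots,K\}$ with transition matrices $(p_{ij}(n))$ and an arbitrary initial distribution. We study the matrix-valued chain
$$\boldsymbol\xi=\{\xi_n\}_{n\ge0},\qquad \xi_n=S_{i_n}.$$
Throughout, the *transition sign matrix* $\mathbb S=(s_{ij})$, $s_{ij}=\operatorname{sign}p_{ij}(n)$, is independent of $n$. The positive transition probabilities may nevertheless tend to zero, and we measure this by
$$\varepsilon_n=\min\{p_{ij}(t):\ 0\le t<n,\ s_{ij}=1\},\qquad n\ge1 .$$
Repetitions among the $S_i$ are allowed. They can be removed at the cost of one dimension, by using $\operatorname{diag}(S_i,\lambda_i)$ with distinct $\lambda_i\in(0,1)$.

**Notations.** We write $\rho$ for the spectral radius and $\|\cdot\|$ for the Hilbert–Schmidt norm. Vectors are rows, and linear maps act on the right.

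A *path* of length $n$ is a word $w=(j_0,\dots,j_n)$ with $s_{j_tj_{t+1}}=1$ for all $t<n$. Its product is $S_w=S_{j_0}\cdots S_{j_{n-1}}$. The path is *closed* if $n\ge1$ and $j_n=j_0$. The system $(\boldsymbol S,\mathbb S)$, and any chain on it, is *periodically stable* if $\rho(S_w)<1$ for all closed paths. It is *product bounded* if $\sup_w\|S_w\|<\infty$.

We call $\boldsymbol\xi$ *stable a.s.* if $\xi_0\cdots\xi_{n-1}\to0$ almost surely. We call it *exponentially stable a.s.* if $\limsup_n\frac1n\log\|\xi_0\cdots\xi_{n-1}\|<0$ almost surely.

Suppose that $\mathbb S$ is irreducible, with cyclic classes $\mathcal C_t$ indexed modulo its period. Its *mixing time* is the least $M\ge1$ such that, for all $t$, every state of $\mathcal C_t$ is joined to every state of $\mathcal C_{t+M}$ by a path of length $M$. For aperiodic $\mathbb S$ this is the least $M$ with $\mathbb S^M>0$.

### 1.1. Motivations

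Periodic stability does not force stability along every path, because the finiteness conjecture for the joint spectral radius is false [4]. It does force almost sure exponential stability of irreducible stationary Markovian chains, by a theorem of Dai, Huang and Xiao [8]. Morris's theory of Mather sets [16] and the work of Chitour, Mazanti and Sigalotti [5] describe the stationary situation further. There the answer depends only on which probabilities are positive.

Dai, Huang and Huang [6, Theorem 1.2] stated the same conclusion for nonhomogeneous chains with a constant irreducible sign matrix and a positive initial distribution. Their argument uses the equivalence of the law of $\boldsymbol\xi$ with a stationary Markovian measure [6, Lemma 4.4]. That equivalence is checked only on cylinders, which is not enough, and we shall see that the conclusion can fail when $\varepsilon_n\to0$. These comments concern the preprint [6]; see [7] for the authors' later work on the subject.

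The size of the transition probabilities therefore matters, and one is led to ask: *how fast may $\varepsilon_n$ decay before periodic stability ceases to imply almost sure stability?*

One can try to wait for a fixed contracting path to occur. This gives an exponent governed by the length of that path, and the length supplied by periodic stability depends on the entries of the matrices. There are also exact tests for uniform mean square stability under prescribed sets of transition matrices [13, 18], but these do not give the behaviour as the probabilities approach zero. We show that there is an exponent independent of the entries, and we find its order for invertible matrices.

### 1.2. Main statements

**Theorem 1.1.** *Let $(\boldsymbol S,\mathbb S)$ be periodically stable, and put*
$$\kappa=4(Kd)^2\,\bigl(7+\log_2(Kd)\bigr).$$
*There are $C,c>0$, depending only on $(\boldsymbol S,\mathbb S)$, such that every chain on this system satisfies*
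$$\mathbb E\|\xi_0\cdots\xi_{n-1}\|\le C\,n^{Kd-1}\exp(-c\,n\,\varepsilon_n^{\kappa}),\qquad n\ge1. \tag{1.1}$$
*If all $S_i$ are invertible and $\mathbb S$ is irreducible with mixing time $M$, the same holds with $\kappa=6Md$.*

Thus $\boldsymbol\xi$ is stable a.s. whenever $\inf_n n^\alpha\varepsilon_n>0$ for some $\alpha<1/\kappa$. The second value of $\kappa$ has the right order in both parameters.

**Theorem 1.2.** *Let $M\ge1$ and $d\ge2$. Consider all periodically stable chains of invertible $d\times d$ matrices, with any number of states, whose sign matrix is irreducible with mixing time at most $M$. Let $\alpha_c(M,d)$ be the supremum of those $\alpha$ for which every such chain with $\inf_n n^\alpha\varepsilon_n>0$ is stable a.s. Then*
$$\frac1{6Md}\le\alpha_c(M,d)\le\frac{10}{Md}.$$

Invertibility is essential here. Without it the corresponding supremum is $0$ already for $M=1$ and $d=6$ (Example 4.3).

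The last theorem determines the lower bounds that work in all dimensions.

**Theorem 1.3.** *Let $(\delta_n)_{n\ge0}$ be a nonincreasing sequence in $(0,\frac12]$. Consider all periodically stable chains, for all $K$ and $d$, with $\varepsilon_n\ge\delta_n$ for every $n\ge1$.*

1. *They are all exponentially stable a.s. if and only if $\inf_n\delta_n>0$. If $\delta_n\to0$, there is a counterexample with $K=d=2$, independent factors and positive initial distribution.*
2. *They are all stable a.s. if and only if*
$$\frac1{\log n}\sum_{t<n}\delta_t^{\,k}\longrightarrow\infty\quad\text{for every integer }k\ge1 .$$
3. *The product bounded ones are all stable a.s. if and only if $\sum_t\delta_t^{\,k}=\infty$ for every integer $k\ge1$.*

### 1.3. Outline

A chain with small $\varepsilon_n$ can follow a prescribed path while making rare errors. The issue is how many errors a periodically stable system can absorb without loss of norm.

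Section 2 reduces the system to irreducible factors, and bounds the number of errors needed to reach every direction in a factor. Section 3 contains the main tool: along a long enough path, twice that number of errors can always cause a definite loss. Section 4 constructs periodically stable systems that correct on the order of $Md$ errors. The theorems are proved in Section 5, and Section 6 closes with a question.

## 2. Irreducible factors of a matrix-valued topological Markovian chain

In this section and the next, $(\boldsymbol S,\mathbb S)$ is periodically stable and $D=Kd$.

A family $(E_i)_{i\le K}$ of subspaces of $\mathbb C^d$ is *invariant* if $E_iS_i\subseteq E_j$ whenever $s_{ij}=1$. Fix a maximal chain of invariant families
$$0=E^0\subsetneq E^1\subsetneq\dots\subsetneq E^\ell=(\mathbb C^d)_{i\le K},\qquad \ell\le D. \tag{2.1}$$
Two consecutive terms give a *factor*. It consists of the spaces $V_i=E_i^l/E_i^{l-1}$ and the induced maps $A_{ij}:V_i\to V_j$ for $s_{ij}=1$. We give each $V_i$ a Hermitian inner product and write $A_w$ for the product along a path $w$. On closed paths, $\rho(A_w)\le\rho(S_w)<1$.

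Fix a factor whose maps are not all zero. Following the lifting idea of Kozyakin [12], extend each $A_{ij}$ by zero to an endomorphism of $V=\bigoplus_iV_i$. Let $\mathcal L$ be the span of these endomorphisms, and $\mathcal L^n$ the span of their products of length $n$.

**Lemma 2.1.** *The space $\mathcal L$ has zero common kernel and no invariant subspace other than $0$ and $V$. Moreover $V\mathcal L=V$, and $\beta:=\sup_w\|A_w\|<\infty$.*

*Proof.* The common kernel is the direct sum of an invariant family of subspaces of the $V_i$. It is not $V$, so it is zero by maximality of (2.1). If $W\ne0$ is $\mathcal L$-invariant, then $W\mathcal L\subseteq W$ is nonzero and is again the direct sum of an invariant family. Hence $W\mathcal L=W=V$.

A product of the extended maps has spectral radius zero unless it comes from a closed path. So all these products have spectral radius less than $1$, and the Berger–Wang formula [3] shows that the joint spectral radius is at most $1$. An irreducible finite set of matrices with joint spectral radius at most $1$ has bounded products [2, 10]. ∎

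We use the following known result.

**Lemma 2.2** ([9, 14, 17]). *Let $\mathcal L\ne0$ be a space of endomorphisms of a finite-dimensional complex space $V$, with no invariant subspace other than $0$ and $V$. There is a decomposition $V=\bigoplus_{t\in\mathbb Z/p}V^t$, with $D_t=\dim V^t\ge1$ and $V^t\mathcal L\subseteq V^{t+1}$, such that*
$$\mathcal L^{pn}|_{V^t}=\operatorname{End}(V^t)\qquad\text{for all }n\ge2D_t^2(6+\log_2D_t).$$

The cyclic decomposition into primitive blocks is [9, equation (6) and Lemma 5]. Long products in a primitive block span all endomorphisms by [17]. The bound on $n$ is the quantum Wielandt inequality of Michałek and Shitov [14].

Since $V\mathcal L=V$, we have $V^{t+1}=V^t\mathcal L$. Consequently $V^t$ is the direct sum of the spaces $V_{(i,t)}=V^t\cap V_i$. Let $\Gamma$ be the graph with vertices $(i,t)$ and edges $(i,t)\to(j,t+1)$ for $s_{ij}=1$.

Until the end of Section 3, paths are paths in $\Gamma$. A path $w$ from $a$ to $b$ defines, by restriction, a map $A_w:V_a\to V_b$. Closed paths still satisfy $\rho(A_w)<1$.

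Put $q=\lfloor2D^2(7+\log_2D)\rfloor$. We claim that
$$v\mathcal L^n=V^{t+n}\qquad\text{for }0\ne v\in V^t,\ n\ge q. \tag{2.2}$$
Choose $t_0$ with $D_{t_0}\le D/p$. For some $u<p$, the space $v\mathcal L^u$ is a nonzero subspace of $V^{t_0}$. A further $p\lceil2D_{t_0}^2(6+\log_2D_{t_0})\rceil$ steps fill $V^{t_0}$. The total number of steps is at most $2D+2D^2(6+\log_2D)$, hence at most $q$. This proves (2.2).

For a path $x$, let $x[m,n]=(x_m,\dots,x_n)$, and write $A(m,n)=A_{x[m,n]}$ when $x$ is understood. For finite $x$, let $\mathcal N_\tau(x)$ be the set of paths $y$ with the same length and endpoints as $x$ such that $(y_n,y_{n+1})\ne(x_n,x_{n+1})$ for at most $\tau$ values of $n$.

**Lemma 2.3.** *Let $\tau=q$. If all $S_i$ are invertible and $\mathbb S$ is irreducible with mixing time $M$, one may instead take $\tau=3Md$. For every path $x$ of length $q$ from $a$ to $b$, and every nonzero $v\in V_a$, the vectors $vA_y$ with $y\in\mathcal N_\tau(x)$ span $V_b$.*

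*Proof.* For $\tau=q$ this follows from (2.2). In the second case, all members of an invariant family have the same dimension. The maps $A_{ij}$ are therefore invertible, and every $A_w$ is injective.

Extend $x$ to an infinite path. Let $R_n(a')$ be the span of the vectors $vA_w$, where $w$ runs over the paths of length $n$ from $x_0$ to $a'$. Put $W_n=R_n(x_n)$. Then $\dim W_n$ is nondecreasing and lies between $1$ and $d$. Call the step from $n$ to $n+1$ *free* if $\dim W_n<\dim W_{n+2M+1}$. There are at most $(2M+1)(d-1)\le3Md$ free steps.

We show by induction that $W_n$ is spanned using only paths that take the edge of $x$ at each non-free step. If all steps before time $n$ are free, there is nothing to prove. Otherwise let the last non-free step before time $n$ start at time $m$. It suffices to prove
$$W_n=\sum_w W_m\,A(m,m+1)\,A_w, \tag{2.3}$$
where $w$ runs over the paths of length $n-m-1$ from $x_{m+1}$ to $x_n$.

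The spaces $W_m,\dots,W_{m+2M+1}$ have equal dimension. So $W_n=W_mA(m,n)$ if $n\le m+2M+1$, and (2.3) holds. For larger $n$, a path contributing to $W_n$ visits some vertex $a'$ at time $m+M+1$. By the definition of $M$, there are paths $u$ from $x_{m+1}$ to $a'$ and $u'$ from $a'$ to $x_{m+2M+1}$, both of length $M$. Then
$$W_{m+1}A_u\subseteq R_{m+M+1}(a'),\qquad R_{m+M+1}(a')A_{u'}\subseteq W_{m+2M+1}.$$
By injectivity and equality of dimensions, the first inclusion is an equality. As $W_{m+1}=W_mA(m,m+1)$, this gives (2.3).

Finally, $W_q=V_b$ by (2.2). ∎

This dimension count is a version, for paths in a graph, of the low-support rank concentration used in polynomial identity testing [1].

From now on $X$ denotes a linear map $\mathbb C^d\to V_a$, and $Y$ a linear map $V_b\to\mathbb C^d$. Maps from or to Hermitian spaces of smaller dimension are included by padding with zeros. Define
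$$F(X,Y)=\sup\{\|XA_wY\|:\ w\text{ is a path of any length from }a\text{ to }b\}.$$

**Corollary 2.4.** *There is $\eta>0$ such that $F(X,Y)\ge\eta\|X\|\|Y\|$ for all $a,b,X,Y$, and*
$$\max_{y\in\mathcal N_\tau(x)}\|XA_yY\|\ge\eta\|X\|\|Y\| \tag{2.4}$$
*for every path $x$ of length $q$ from $a$ to $b$.*

*Proof.* Both left-hand sides are continuous, since $\beta<\infty$, and homogeneous in $X$ and in $Y$. They are positive for $X,Y\ne0$ by (2.2) and Lemma 2.3. There are finitely many $a,b,x$, so compactness gives $\eta$. ∎

## 3. Few changes in a long path cause a loss

Keep the factor and the number $\tau$ of Section 2. In the following theorem $L$ and $\theta$ depend on the matrices, but the number of changed transitions does not.

**Theorem 3.1.** *There are $L\ge1$ and $0<\theta<1$ such that, for every path $x$ of length $L$ from $a$ to $b$ and all $X,Y$,*
$$\min_{y\in\mathcal N_{2\tau}(x)}\|XA_yY\|\le\theta\,F(X,Y).$$

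*Proof.* Suppose not. We construct an infinite path along which $2\tau$ changes cause no loss, and show that it contradicts periodic stability.

*Step 1: a recurrent path without loss.* For each $L\ge2$ there are a path $x^L$ of length $L$ and nonzero maps $X^L,Y^L$ violating the inequality with $\theta=1-1/L$. Normalize them so that $\|X^L\|=1$ and $F(X^L,Y^L)=1$. Then $\|Y^L\|\le1/\eta$. The maps
$$X^LA_{x^L[0,n]}\quad\text{and}\quad A_{x^L[n,L]}Y^L$$
therefore have norms at most some $R$ independent of $n$ and $L$.

A diagonal subsequence gives an infinite path $x$, and maps $X_n$ into and $Y_n$ out of $V_{x_n}$, of norm at most $R$, such that
$$\|X_mA_yY_n\|=1\qquad\text{for all }m\le n,\ y\in\mathcal N_{2\tau}(x[m,n]). \tag{3.1}$$
Taking $m=n$ shows that $\|X_n\|,\|Y_n\|\ge1/R$.

The infinite paths admitting such maps, for this $R$, form a nonempty closed shift-invariant set. By passing to a minimal subset, we may assume that every finite segment of $x$ recurs with bounded gaps.

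Let $r$ be the least rank of the maps $A(m,n)$, $m<n$. By (3.1), $r\ge1$. By recurrence there is $h\ge1$ such that
$$\operatorname{rank}A(m,n)=r\qquad\text{whenever }n-m\ge h. \tag{3.2}$$

*Step 2: the equations stabilize.* Let $\mathcal Z_n$ be the set of maps $Z:\mathbb C^d\to V_{x_0}$ satisfying
$$\|ZA(0,n)A_yY_{n'}\|^2-1=0\qquad\text{for all }n'\ge n,\ y\in\mathcal N_\tau(x[n,n']).$$
The left-hand sides are real polynomials of degree at most $2$ in $Z$. Those for $n+1$ are among those for $n$. Their linear spans thus form a decreasing sequence of finite-dimensional spaces. Hence there is $n_0$ with
$$\mathcal Z_n=\mathcal Z_{n_0}\qquad\text{for all }n\ge n_0 .$$
Applying (2.4) to $x[n_0,n_0+q]$, with $X=ZA(0,n_0)$ and $Y=Y_{n_0+q}$, gives
$$\|ZA(0,n_0)\|\le R/\eta\qquad\text{for }Z\in\mathcal Z_{n_0}. \tag{3.3}$$

*Step 3: the nonzero singular values stay away from zero.* Let $n\ge n_0+q+h$, put $m=n-q-h$, and take $y\in\mathcal N_\tau(x[m,m+q])$. The image of $A(0,n)$ lies in that of $A(n-h,n)$, and by (3.2) the two images coincide. So there is a map $Z$ with
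$$ZA(0,n)=X_mA_yA(n-h,n).$$
The path $y$ uses at most $\tau$ changes, and (3.1) permits $\tau$ more after time $n$. Thus $Z\in\mathcal Z_n=\mathcal Z_{n_0}$. By (3.3), every linear functional $\varphi$ on $V_{x_n}$ satisfies
$$\|X_mA_yA(n-h,n)\varphi\|=\|ZA(0,n_0)A(n_0,n)\varphi\|\le\frac R\eta\,\|A(n_0,n)\varphi\|.$$
Maximizing over $y$ and using (2.4), we obtain
$$\|A(n-h,n)\varphi\|\le(R/\eta)^2\,\|A(n_0,n)\varphi\|.$$
Only finitely many maps occur as $A(n-h,n)$, and all have rank $r$. By the min–max principle, the $r$-th singular value of $A(n_0,n)$ is bounded below by a positive constant for $n\ge n_0+q+h$.

*Step 4: closing the path.* Let $u=x[0,h]$, and let $U$ be the $r$-dimensional image of $A_u$. List as $n_1<n_2<\cdots$ the times $n\ge n_0+q+h$ at which $x[n-h,n]=u$. By (3.2), every $A(n_0,n_j)$ has image $U$. Therefore $A(n_j,n_{j+1})$ maps $U$ onto itself.

The paths $x[n_j,n_{j+1}]$ are closed and have bounded length. Periodic stability gives $\lambda<1$ such that
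$$\bigl|\det\bigl(A(n_j,n_{j+1})|_U\bigr)\bigr|\le\lambda\qquad\text{for all }j\ge1 .$$
In passing from $j$ to $j+1$, the product of the $r$ nonzero singular values of $A(n_0,n_j)$ is multiplied by this number. That product therefore tends to zero, contradicting Step 3. ∎

## 4. Periodically stable chains that correct errors

This section provides the examples needed for Theorems 1.2 and 1.3.

**Theorem 4.1.** *Let $m,k\ge0$ be integers and $\nu=(m+1)(k+1)$. There is a periodically stable, product bounded system of invertible matrices of size $4k+2$, whose sign matrix is irreducible with mixing time at most $2m+1$, with the following property.*

*For every nonincreasing sequence $(\delta_n)$ in $(0,\frac12]$, there are a chain on this system with $\varepsilon_n=\delta_n$, and random variables $0\le\Lambda_1\le\Lambda_2\le\cdots$, such that*
$$\|\xi_0\cdots\xi_{n-1}\|\ge e^{-\Lambda_n},\qquad \mathbb E\Lambda_n\le C\Bigl(1+\sum_{t<n}\delta_t^{\,\nu}\Bigr). \tag{4.1}$$
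*For $m=k=0$, the chain has two states, independent factors and positive initial distribution.*

Jenkinson and Pollicott [11, Theorem 1] give pairs of $2\times2$ matrices, with positive entries and positive determinants, that violate the finiteness conjecture. Rescaling one such pair, we obtain $B_0,B_1$ with joint spectral radius $1$ and $\rho(B_u)<1$ for every nonempty binary word $u$. Write $|B|$ for the sum of the entries of a positive matrix.

**Lemma 4.2.** *The products $B_u$ are bounded. There are a binary sequence $z=(z_l)_{l\ge0}$ and a constant $C$ such that $|B_u|\ge e^{-C(1+e)}$ whenever the nonempty word $u$ differs in $e$ places from the prefix of $z$ of the same length.*

*Proof.* By positivity of the first and last factors, the ratios between entries of $B_u$ are bounded independently of $u$. Hence for some $0<\gamma\le1$,
$$\gamma|B_u||B_v|\le|B_uB_v|\le|B_u||B_v|. \tag{4.2}$$
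This gives $\gamma|B_u|\le\rho(B_u)<1$.

Since the joint spectral radius is $1$, there are words $u$ of every length with $|B_u|\ge1$. All their nonempty subwords $v$ satisfy $|B_v|\ge\gamma^2$. By compactness, some infinite sequence $z$ has the same property.

A word with $e$ discrepancies splits into $e$ single letters and at most $e+1$ subwords of $z$. Now apply (4.2). ∎

*Proof of Theorem 4.1.* We encode $z$ by two nested repetition codes. The sign matrix decodes the inner code, and the matrices decode the outer one.

*The system.* Put $T=2m+1$ and $N=2k+1$. Divide a sequence of bits $\zeta_0,\zeta_1,\dots$ into *cells* of $T$ bits, and group the cells into *blocks* of $N$ cells. The state at time $n$ records the phase $n\bmod TN$ and the bits of the current cell up to and including $\zeta_n$. A transition reads one more bit, which may be $0$ or $1$.

A state remembers at most $T$ bits, so $T$ steps lead to any state of the appropriate phase. Thus $\mathbb S$ is irreducible with mixing time at most $T$.

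The matrices act on $\bigoplus_{j=-k}^k\mathbb R^2$. Write $v^{[j]}$ for a vector $v$ in the summand $j$, and call $j$ the *counter*. Define invertible maps $G,Q$ by
$$v^{[j]}G=v^{[j+1]}\quad(j<k),\qquad v^{[k]}G=(vB_1B_0^{-1})^{[-k]},$$
$$v^{[j]}Q=\tfrac12(vB_0)^{[j]}+\tfrac12(vB_0)^{[0]}.$$
A state that does not end a cell carries the identity. A state that ends a cell with majority bit $\mu$ carries $G^\mu$, or $G^\mu Q$ if it also ends a block.

If $f$ cells of a block have majority $1$, the product over that block is $G^fQ$. Since $0\le f\le N$,
$$v^{[j]}G^fQ=\tfrac12(vB_b)^{[j']}+\tfrac12(vB_b)^{[0]},\qquad
(b,j')=\begin{cases}(0,\ j+f),&j+f\le k,\\(1,\ j+f-N),&j+f>k.\end{cases}$$
We interpret this as follows. The block is decoded as $b$, and the counter becomes $j'$. An auxiliary fair coin then decides whether to reset the counter to $0$. Writing $\mathbb E^*$ for expectation over these independent coins, the product over $l$ blocks is
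$$v^{[j]}\longmapsto\mathbb E^*\bigl[(vB_{b_0}\cdots B_{b_{l-1}})^{[j_l]}\bigr], \tag{4.3}$$
where the $b_i$ are the decoded bits and $j_l$ is the final counter. By Lemma 4.2, the system is product bounded.

*Periodic stability.* After a cyclic rotation, a closed path $w$ consists of whole blocks. Let $u$ be the word decoded from these blocks when the counter is $0$ at the start of each one.

Repeat $w$ indefinitely. Almost surely the coins contain arbitrarily long runs of resets, so the decoded sequence contains every power of $u$. Since $B_u^n\to0$ and all products of $B_0,B_1$ are bounded, $B_{b_0}\cdots B_{b_{l-1}}\to0$ almost surely. Bounded convergence in (4.3) gives $S_w^n\to0$, so $\rho(S_w)<1$.

*The chain.* Choose the bits independently. Let $\zeta_n$ equal $z_{\lfloor n/(TN)\rfloor}$ with probability $1-\delta_n$, and be *flipped* otherwise. The states then form a Markovian chain with sign matrix $\mathbb S$ and $\varepsilon_n=\delta_n$.

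Call a cell of block $l$ *wrong* if its majority is not $z_l$. Suppose that block $l$ has $g$ wrong cells and starts with counter $j$, where $|j|+g\le k$. If $z_l=0$, then $f=g$ and $(b,j')=(0,j+g)$. If $z_l=1$, then $f=N-g$ and $(b,j')=(1,j-g)$. In both cases the block is decoded correctly and $|j'|\le|j|+g$.

Start with counter $0$, and regard the start as a reset. By induction, $b_l\ne z_l$ requires at least $k+1$ wrong cells since the last reset, and hence at least $\nu$ flips.

The coin probability that this period consists of exactly $h$ blocks, including block $l$, is at most $2^{1-h}$. If $I$ is the corresponding interval of $hTN$ times, the probability of at least $\nu$ flips in $I$ is at most
$$\Bigl(\sum_{t\in I}\delta_t\Bigr)^\nu\le(hTN)^{\nu-1}\sum_{t\in I}\delta_t^{\,\nu}.$$
For fixed $h$, each time belongs to at most $h$ such intervals. So the number $e_l$ of decoding errors in the first $l$ blocks satisfies
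$$\mathbb E\,\mathbb E^*e_l\le\Bigl(\sum_{h\ge1}2^{1-h}h\,(hTN)^{\nu-1}\Bigr)\sum_{t<lTN}\delta_t^{\,\nu}.$$

Finally, apply (4.3) to $(1,1)^{[0]}$ and add all coordinates. By Lemma 4.2 and Jensen's inequality, the result is
$$\mathbb E^*|B_{b_0}\cdots B_{b_{l-1}}|\ge\exp\bigl(-C(1+\mathbb E^*e_l)\bigr).$$
An incomplete last block changes the norm by a bounded factor, since all matrices are invertible. Thus (4.1) holds with $\Lambda_n=C'(1+\mathbb E^*e_{\lfloor n/(TN)\rfloor})$ for a large constant $C'$. ∎

Singular matrices can correct arbitrarily many errors in a fixed dimension. The following decoder is of the series-parallel kind familiar from reliable relay circuits [15].

**Example 4.3.** Divide a block into $k+1$ groups of $k+1$ bits. Decode it as $b=1$ exactly when some group consists entirely of ones. A constant block with at most $k$ flips is then decoded correctly.

Given the phase, this rule needs three memory values. They record whether such a group has been found and, if not, whether the current group has contained only ones so far.

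Take the states $(n\bmod(k+1)^2,\zeta_n)$, so that $M=1$. Let the matrices act on three copies of $\mathbb R^2$, moving each copy according to the update of the memory. At the end of a block, they apply $B_b$ and send every copy to the initial one. A product over whole blocks has its image in the initial copy, and acts there as some $B_u$. So this system of $6\times6$ matrices is periodically stable.

Choose the bits as in the preceding proof. If $\sum_t\delta_t^{k+1}<\infty$, then almost surely only finitely many blocks are decoded incorrectly. By Lemma 4.2, the products do not tend to zero. For any $\alpha>0$, this applies to $\delta_t=\frac12(t+1)^{-\alpha}$ once $k$ is large.

## 5. Stability under vanishing transition probabilities

### 5.1. The moment estimate

Put $\kappa=2\tau$, with $\tau$ as in Lemma 2.3. This integer is at most the corresponding value in Theorem 1.1, so it suffices to prove (1.1) for it.

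**Lemma 5.1.** *For every factor there are $C,c>0$ such that every chain satisfies*
$$\mathbb E\|A_{(i_m,\dots,i_{m'})}\|\le C\exp\bigl(-c(m'-m)\varepsilon_n^\kappa\bigr),\qquad0\le m\le m'\le n .$$

*Proof.* This is clear if all maps of the factor vanish. Otherwise, since $V_i=\bigoplus_tV_{(i,t)}$, it suffices to treat each of the $p$ lifts of the random path to $\Gamma$.

Take $L,\theta$ from Theorem 3.1, and put $J=\lfloor(m'-m)/L\rfloor$. Condition on the vertices $a_j$ visited at the times $m+jL$, $0\le j\le J$. Below, $\mathbb E$ denotes this conditional expectation. The intervening paths $\omega_1,\dots,\omega_J$ are independent.

The most likely value $x$ of $\omega_j$ has probability at least $K^{-L}$. Changing a transition multiplies the probability by at least $\varepsilon_n$. Hence every $y\in\mathcal N_\kappa(x)$ has probability at least $K^{-L}\varepsilon_n^\kappa$. Theorem 3.1 gives, for all deterministic $X,Y$,
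$$\mathbb E\|XA_{\omega_j}Y\|^2\le\lambda F(X,Y)^2,\qquad\lambda=1-(1-\theta^2)K^{-L}\varepsilon_n^\kappa . \tag{5.1}$$

As in the method of conditional expectations, we replace the random paths by deterministic ones, one at a time. Put $\Pi_j=A_{\omega_{j+1}}\cdots A_{\omega_J}$ and
$$g_j=\sup\{\mathbb E\|A_w\Pi_j\|^2:\ w\text{ is a path of any length from }a_0\text{ to }a_j\}.$$
Let $Y_j=(\mathbb E\,\Pi_j\Pi_j^*)^{1/2}$, so that $\mathbb E\|X\Pi_j\|^2=\|XY_j\|^2$ for deterministic $X$. For a path $w$ from $a_0$ to $a_{j-1}$, independence and (5.1) yield
$$\mathbb E\|A_w\Pi_{j-1}\|^2=\mathbb E\|A_wA_{\omega_j}Y_j\|^2\le\lambda F(A_w,Y_j)^2\le\lambda g_j .$$
Thus $g_{j-1}\le\lambda g_j$, and
$$\mathbb E\|\Pi_0\|^2\le g_0\le\lambda^Jg_J\le\lambda^J\beta^2 .$$
The last incomplete window contributes a factor at most $\beta$ to the norm. The Cauchy–Schwarz inequality and removal of the conditioning finish the proof. ∎

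*Proof of Theorem 1.1.* At each state choose a basis adapted to (2.1). The map along each edge is then block triangular, and its diagonal blocks are the maps of the factors.

Expand a product of length $n$ according to the monotone sequence of block indices. There are at most $Cn^{D-1}$ terms. Each term consists of at most $D$ stretches within a single factor, separated by single off-diagonal blocks. All of these pieces are bounded, by Lemma 2.1. In particular,
$$\|S_w\|\le Cn^{D-1}\qquad\text{for every path }w\text{ of length }n\ge1. \tag{5.2}$$
In each term the positions of the stretches are deterministic, and one stretch has length at least $n/D-1$. Apply Lemma 5.1 to that stretch and sum over the terms. This proves (1.1). ∎

### 5.2. The critical exponent

*Proof of Theorem 1.2.* Let $\alpha<1/(6Md)$ and $\inf_n n^\alpha\varepsilon_n>0$. Then the right-hand side of (1.1) is summable. Hence $\sum_n\|\xi_0\cdots\xi_{n-1}\|<\infty$ almost surely, and $\boldsymbol\xi$ is stable a.s.

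For the other bound, apply Theorem 4.1 with
$$m+1=\lceil M/2\rceil,\qquad k+1=\lfloor(d+2)/4\rfloor .$$
Then $2m+1\le M$ and $4k+2\le d$. Also $k+1\ge d/5$, so $\nu\ge Md/10$. If necessary, add a diagonal block $\frac12I$ to reach dimension $d$.

Given $\alpha>10/(Md)$, take $\delta_n=\frac12(n+1)^{-\alpha}$. Then $\sum_n\delta_n^\nu<\infty$. By (4.1) and monotone convergence, $\sup_n\Lambda_n<\infty$ almost surely. The products are therefore bounded away from zero almost surely. ∎

### 5.3. Criteria valid in all dimensions

*Proof of Theorem 1.3.* (1) If $\delta=\inf_n\delta_n>0$, then (1.1), Markov's inequality and the Borel–Cantelli lemma give
$$\limsup_n\frac1n\log\|\xi_0\cdots\xi_{n-1}\|\le-c\,\delta^\kappa\quad\text{a.s.}$$
If $\delta_n\to0$, take $m=k=0$ in Theorem 4.1. Then $\mathbb E\Lambda_n/n\to0$, so $\liminf_n\Lambda_n/n=0$ almost surely by Fatou's lemma. Exponential stability thus fails almost surely.

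(2) Assume the condition, and put $H_n=\max_{1\le t\le n}t\delta_t^\kappa$. Then
$$\sum_{t<n}\delta_t^{2\kappa}\le1+\sum_{t\ge1}\min(1,H_n/t)^2\le1+2H_n,$$
so $H_n/\log n\to\infty$. Split the product at a time attaining $H_n$. Use (1.1) before that time and (5.2) after it. This gives
$$\mathbb E\|\xi_0\cdots\xi_{n-1}\|\le Cn^{2D-2}e^{-cH_n},$$
which is summable.

Conversely, suppose that the condition fails for some $k$. Apply Theorem 4.1 with this $k$ and $m=0$. Since $\nu\ge k$, Fatou's lemma gives $\liminf_n\Lambda_n/\log n<\infty$ almost surely. For some integer $r$, this lower limit is less than $r$ with positive probability.

Replace each $S_i$ by $S_i\otimes J$, where $J$ is the unipotent Jordan block of size $r+1$. Periodic stability is preserved, and the norm of a product of length $n$ is multiplied by $\|J^n\|\ge cn^r$. The new products are unbounded with positive probability.

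(3) Assume that $\sum_t\delta_t^k=\infty$ for every $k$. Then $n\delta_n^\kappa\ge\sqrt n$ infinitely often, since otherwise $\sum_n\delta_n^{3\kappa}$ would converge. By (1.1) and Fatou's lemma, $\liminf_n\|\xi_0\cdots\xi_{n-1}\|=0$ almost surely. For a product bounded system this implies convergence to zero.

If instead $\sum_t\delta_t^k<\infty$ for some $k$, Theorem 4.1 with $\nu\ge k$ gives a product bounded chain whose products are almost surely bounded away from zero. ∎

## 6. Concluding remarks

For a nonhomogeneous chain, periodic stability and a constant sign matrix do not by themselves ensure almost sure stability. They do so under a polynomial lower bound on the transition probabilities, with an exponent depending only on $K$ and $d$. For invertible matrices and an irreducible sign matrix, the critical exponent has order $1/(Md)$. The constants $C,c$ in (1.1) come from compactness, and we have no explicit bounds for them.

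The examples for Theorem 1.2 use a growing number of states, because the state records the phase. When $m=0$, the phase can be moved into the matrices. For each bit $\zeta$, form the block cyclic matrix whose $(t,t+1)$ block is the matrix of the state $(t,\zeta)$, for $t\in\mathbb Z/N$. This gives two invertible matrices of size $2(2k+1)^2$.

The $N$-th power of any product of these two matrices is block diagonal, and its blocks are products along closed paths. So the pair is periodically stable. The first block row of the random product contains the product of Theorem 4.1, so (4.1) still holds with $\nu=k+1$.

Thus, for two invertible matrices with all transitions allowed, the critical exponent is at least $1/(6d)$ and at most $O(d^{-1/2})$. Our methods do not close this gap.

**Question.** What is the order in $d$ of the critical exponent when the number of states is fixed?
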